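# Spurious Hamiltonian-Zeros in Free-Final Time Steering: An Exact Criterion and Hidden Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks when the transversality condition of free-final time covariance steering is sufficient for global optimality. Consider a controllable linear time-invariant system with quadratic cost and an arbitrary diffusion matrix. We prove that every zero of the Hamiltonian is an optimal final time, for all distinct positive-definite endpoint covariances and all time penalties, if and only if the square of the Hamiltonian matrix is a multiple of the identity. For such systems the optimal cost is convex in a hyperbolic function of the horizon. Every other system has a non-global local minimum for some data. When the noise and control channels are matched, we show that the convexity needs only *one* centered Gaussian endpoint. The other may be any law with finite second moment, and with finite entropy if it is the target. Under a trace condition, one log-concave endpoint suffices. These extensions rest on sharp second-order inequalities for entropic optimal transport. In contrast, steering between two Gaussian mixtures can produce arbitrarily many local minima, even for a scalar integrator.

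## 1. Introduction

Covariance steering transfers the state of a stochastic linear system from one Gaussian law to another at least expected cost. For a prescribed horizon the problem is convex, and its optimality conditions identify the solution. When the horizon is also optimized, there remains the minimization of one scalar function, the fixed-horizon value $V(T)$.

Selim, Liu, Ganguly and Tsiotras [SLGT26] study this problem through its *Hamiltonian-zeros*, which are the critical points of $V$. They give conditions for a finite zero to exist and compute zeros by a trust-region line search. The output is a *candidate* final time. We ask when a candidate can be trusted.

### 1.1. Related Literature

Fixed-horizon covariance steering in continuous time was solved for matched channels in [CGP16, CGP18] and for general additive noise in [LT24]. The free-final time problem is treated by necessary conditions in [SLGT26] and by sequential convex programming in [Pil26]. In deterministic point-to-point steering, the cost is known to have several local minima in the arrival time for some problems [WvdB13]. We are not aware of a characterization of the systems for which this cannot happen.

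With matched noise and general endpoints, $V$ is the cost of a Schrödinger bridge [Léo14]. For Gaussian endpoints it has a closed form [CGP18, JMPC20]. For bounded, compactly supported densities, Conforti and Tamanini [CT21] identify its derivative with a conserved energy. Under a Fisher-information condition, they also show that the rescaled cost $TV(T)$ is convex to second order at $T=0$. For the Brownian bridge problem with one log-concave endpoint, Theorem 5.1 gives convexity of $TV(T)$ on the whole half-line.

The constant $n/2$ in our inequalities appears asymptotically in work of Malamut and Sylvestre [MS23]. For compactly supported marginals with finite Fisher information, they show that the transport cost of the entropic plan has slope $n/2$ at zero regularization. Theorem 5.2(b) bounds that slope by $n/2$ at every regularization when one marginal is log-concave. The entropic transport value with one Gaussian marginal is compared with Gaussian-channel information in [IMM27]; our concern is its second derivative.

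Three ideas are borrowed. The dimensional Brascamp–Lieb inequality is from [Har08, Ngu14, BGG18]. Applying Brascamp–Lieb to the conditional laws of an entropic plan is an idea of Chewi and Pooladian [CP23]. Our approximation step uses the shadow coupling of Eckstein and Nutz [EN22].

### 1.2. Issues and Proposed Approach

Convexity of $V$ in $T$ is too much to expect. For a stable scalar system, $V$ may fall to a minimum and then rise to a finite limit. We therefore look for convexity after a change of clock.

For Gaussian endpoints, a suitable dual variable exhibits the steering cost as a maximum of affine functions of the new clock. This argument depends on the dual potentials being quadratic, and it is lost once an endpoint is non-Gaussian. In that case we express the second derivative as a least-squares residual, and bound the residual by conditioning on the irregular endpoint.

### 1.3. Key Questions and Technical Contributions

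We address three questions.

- **(Q-a)** For which systems is every Hamiltonian-zero globally optimal?
- **(Q-b)** How much of this property depends on Gaussian endpoints?
- **(Q-c)** What does it imply about the optimal final time itself?

The answers are as follows.

- **(C-a)** In covariance steering, the property holds for all endpoints and time penalties exactly when the Hamiltonian matrix has scalar square (Theorem 4.1). The criterion does not involve the noise. It is restrictive: every underactuated system fails it.
- **(C-b)** For systems that meet the criterion and have matched noise, one centered Gaussian endpoint is enough, given finite second moments and finite target entropy. Under a trace condition, so is one log-concave endpoint (Theorem 5.1). Two Gaussian mixtures are not enough (Proposition 7.1).
- **(C-c)** In the setting of (C-b), we give conditions under which more noise cannot delay the optimal final time (Corollary 6.1). For the Ornstein–Uhlenbeck system with no state cost or time penalty, and centered endpoints of which one is Gaussian, a single trace decides whether a finite horizon beats the infinite-horizon limit (Corollary 6.2).

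### 1.4. Organization

Section 2 states the problem, and Section 3 introduces the relevant class of systems. Sections 4 and 5 contain the main theorems. Section 6 draws consequences, and Section 7 gives counterexamples. Proofs are in Appendices A–C.

### 1.5. Notation

We write $\mathbb S^n$ and $\mathbb S^n_{++}$ for the symmetric and positive-definite matrices, and $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The space $\mathcal P_2$ of laws on $\mathbb R^n$ with finite second moment carries the Wasserstein distance $\mathcal W_2$. Relative entropy is denoted by $\mathrm{KL}$. A coupling $\gamma$ of $\mu$ and $\nu$ has mutual information $\mathcal I(\gamma)=\mathrm{KL}(\gamma\|\mu\otimes\nu)$. The symbol "const" denotes a quantity independent of $T$.

## 2. Problem Formulation

Consider the system in $\mathbb R^n$
$$
dx=(Ax+Bu)\,dt+\Gamma\,dw,\qquad D:=\Gamma\Gamma^\top. \tag{2.1}
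$$
A control is admissible if it is progressively measurable and square-integrable on some filtered probability space carrying the Brownian motion $w$ and the initial state.

**Assumption 2.1 (Standing assumptions).** The pair $(A,B)$ is controllable, $Q\succeq0$, $R\succ0$ and $\varpi\ge0$. The endpoint laws $\mu,\nu\in\mathcal P_2$ are distinct.

**Problem 1.** Minimize over $T>0$ the value
$$
V(T):=\inf_u\Big\{\tfrac12\mathbb E\int_0^T\big(\varpi+x^\top Qx+u^\top Ru\big)dt\ \Big|\ x(0)\sim\mu,\ x(T)\sim\nu\Big\}.
$$

Define
$$
G:=BR^{-1}B^\top,\qquad \mathcal H:=\begin{bmatrix}A&-G\\-Q&-A^\top\end{bmatrix}.
$$
We work in two settings.

- **(CS)** *Covariance steering:* $\mu=\mathcal N(0,\Sigma_0)$ and $\nu=\mathcal N(0,\Sigma_{\rm f})$ with $\Sigma_0,\Sigma_{\rm f}\in\mathbb S^n_{++}$, and $D\succeq0$ is arbitrary.
- **(DS)** *Distribution steering:* $D=\kappa G$ with $\kappa>0$, and $\nu$ has finite differential entropy.

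**Fact 2.1** ([LT24]; [SLGT26, Facts 3.1, 4.1 and the proof of Lemma B.1]). In setting (CS), each horizon has a unique optimal covariance/co-state pair $(\Sigma,\Pi)$. The optimal control is $u=-R^{-1}B^\top\Pi x$, where
$$
\dot\Pi=-Q-A^\top\Pi-\Pi A+\Pi G\Pi. \tag{2.2}
$$
The function $V$ is $C^1$, and $V'(T)$ equals the Hamiltonian
$$
\mathrm H_T=\tfrac12\varpi+\tfrac12\operatorname{tr}\big(Q\Sigma+2\Pi A\Sigma-\Pi G\Pi\Sigma+\Pi D\big).
$$

By Lemma A.1, allowing arbitrary filtrations does not change this value. In setting (DS) we define $\mathrm H_T:=V'(T)$. Proposition 3.2 provides the derivative wherever we use it.

**Definition 2.1.** A *Hamiltonian-zero* is a finite $T>0$ with $\mathrm H_T=0$. It is *spurious* if it is not a global minimizer of $V$.

We shall often use that
$$
V(T)\ge\varpi T/2,\qquad \lim_{T\to0^+}V(T)=+\infty. \tag{2.3}
$$
For the limit, controls of bounded energy on horizons $T_k\to0$ would give $\mathbb E\|x(T_k)-x(0)\|^2\to0$ by variation of constants, forcing $\mu=\nu$.

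## 3. Isotropic Systems and a Static Reformulation

**Definition 3.1.** The system is *isotropic* if $\mathcal H^2$ is a scalar multiple of $I_{2n}$.

**Proposition 3.1.** *The system is isotropic if and only if*
$$
G\succ0,\qquad AG=GA^\top,\qquad A^2+GQ=\omega^2I_n\quad\text{for some }\omega\ge0. \tag{3.1}
$$
*In that case, use $G^{-1/2}x$ as the state, so that $G=I_n$ and $A=A^\top$. Then*
$$
V(T)=\tfrac12\varpi_*T+V_0(T)+\mathrm{const},\qquad \varpi_*:=\varpi+\operatorname{tr}\big((A+\omega I_n)D\big)\ge\varpi, \tag{3.2}
$$
*where $V_0(T)$ is the infimum of $\frac12\mathbb E\int_0^T\|v\|^2dt$ over the controls steering $dx=(-\omega x+v)dt+\Gamma dw$ from $\mu$ to $\nu$.*

Every scalar system is isotropic. So is every system with $G=I_n$, symmetric $A$ and $Q=\omega^2I_n-A^2\succeq0$. Formulas for isotropic systems are written in the normalized coordinates from now on.

We introduce two clocks,
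$$
z:=\omega\coth\omega T\in(\omega,\infty),\qquad \beta:=\frac{\omega}{\sinh\omega T}\in(0,\infty),
$$
both equal to $1/T$ when $\omega=0$. They satisfy
$$
z^2=\beta^2+\omega^2,\qquad z\pm\omega=\beta e^{\pm\omega T},\qquad \frac{dT}{dz}=-\frac1{\beta^2},\qquad\frac{dT}{d\beta}=-\frac1{\beta z}. \tag{3.3}
$$
Thus $T$ is a strictly decreasing, strictly convex function of either clock.

For $\beta>0$, define the entropic transport value
$$
\mathcal F(\beta):=\max_\gamma\big\{\beta\,\mathbb E_\gamma[x^\top y]-\mathcal I(\gamma)\big\},
$$
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. Put $M_2:=\mathbb E_\mu\|x\|^2+\mathbb E_\nu\|y\|^2$.

**Proposition 3.2.** *For an isotropic system in setting (DS), the functions $\mathcal F$ and $V$ are $C^1$, and*
$$
V=\tfrac12\varpi_*T+\tfrac12M_2z-\kappa\Big[\mathcal F(\beta/\kappa)+\tfrac n2\log(z+\omega)\Big]+\mathrm{const}. \tag{3.4}
$$
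*Equivalently,*
$$
V=\tfrac12(\varpi+\kappa\operatorname{tr}A)T+\tfrac12M_2z-\kappa\Big[\mathcal F(\beta/\kappa)+\tfrac n2\log\beta\Big]+\mathrm{const}. \tag{3.5}
$$

Both propositions are proved in Appendix A.

## 4. Hamiltonian-Zeros of Covariance Steering

**Theorem 4.1.** *Fix $A,B,Q,R$ as in Assumption 2.1 and any $D\succeq0$. In setting (CS), the following are equivalent:*

- *(a) The system is isotropic.*
- *(b) For all $\Sigma_0\ne\Sigma_{\rm f}$ and all $\varpi\ge0$, there is at most one Hamiltonian-zero.*
- *(c) For all $\Sigma_0\ne\Sigma_{\rm f}$ and all $\varpi\ge0$, no Hamiltonian-zero is spurious.*

*If these conditions hold, $V$ is a convex function of $z$. If they fail, some $\Sigma_0\neq\Sigma_{\rm f}$ and $\varpi>0$ produce at least three Hamiltonian-zeros, one of which is a non-global local minimizer.*

The proof is in Appendix A. Sufficiency comes from the representation
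$$
2V_0=\max_{X\succ0}\Big\{(z-\omega)\operatorname{tr}\big(\Sigma_0(I_n-X^{-1})\big)+(z+\omega)\operatorname{tr}\big(\Sigma_{\rm f}(I_n-X)\big)+\operatorname{tr}(D\log X)\Big\}, \tag{4.1}
$$
in which the noise term does not depend on the horizon.

For necessity we use large, nearly rank-one covariances. Two such distributions can be matched in two orientations. Unless the system is isotropic, the cheaper orientation can switch as the horizon varies, and the switch creates a local maximum of $V$.

**Remark 4.1.** The double integrator is not isotropic. Neither are the planar and spacecraft systems of [SLGT26, Section 7]. Each of them therefore has spurious local minima for some data. We make no such claim about the particular data used there.

## 5. Hamiltonian-Zeros of Distribution Steering

Theorem 4.1 confines any result valid for all endpoints to isotropic systems. Within that class, one endpoint may be almost arbitrary.

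**Theorem 5.1.** *Consider an isotropic system in setting (DS), under Assumption 2.1.*

- *(a) If $\mu$ or $\nu$ is a nondegenerate centered Gaussian, then $V$ is a convex function of $z$.*
- *(b) If $\mu$ or $\nu$ is log-concave and $\varpi+\kappa\operatorname{tr}A\ge0$, then $V$ is a convex function of $\beta$.*

*In either case no Hamiltonian-zero is spurious, and there is exactly one when $\varpi>0$.*

For example, part (a) covers steering any Gaussian mixture or any finite point cloud to a centered Gaussian. The theorem follows from Proposition 3.2 and the next result.

**Theorem 5.2.** *Let $\mu,\nu\in\mathcal P_2$, possibly equal.*

- *(a) If one of them is a nondegenerate centered Gaussian, then for every $\omega\ge0$ the function*
$$z\mapsto\mathcal F\big(\sqrt{z^2-\omega^2}\big)+\tfrac n2\log(z+\omega)$$
*is concave on $(\omega,\infty)$.*
- *(b) If one of them is log-concave, then $\beta\mapsto\mathcal F(\beta)+\frac n2\log\beta$ is concave on $(0,\infty)$.*

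Since $\mathcal F$ is convex, these statements limit how convex it can be. With $b:=\beta\mathcal F'$ and $c:=\beta^2\mathcal F''$, the proof in Appendix B establishes, after regularization, the respective bounds
$$
c\le\frac{nb}{n+2b}\qquad\text{and}\qquad c\le\frac n2. \tag{5.1}
$$
The stronger Gaussian bound is what removes the trace condition in Theorem 5.1(a).

**Remark 5.1 (Sharpness).** For $\mu=\nu=\mathcal N(0,I_n)$, the optimal coupling is Gaussian with correlation $\rho$ given by $\beta=\rho/(1-\rho^2)$. Then $b=n\rho^2/(1-\rho^2)$ and $c=n\rho^2/(1+\rho^2)$. The first bound in (5.1) is an equality for every $\beta$, and the second is approached as $\beta\to\infty$.

## 6. Final Time Sensitivities and Line Search

By (3.3), convexity of $V$ in $z$ means that $\mathrm H_T/\beta^2$ is nondecreasing in $T$. Convexity in $\beta$ means the same for $\mathrm H_T/(\beta z)$. In the convex cases of Theorems 4.1 and 5.1 with $\varpi>0$, bracketing and bisection on the sign of the Hamiltonian therefore converge to the global optimum.

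### 6.1. Effect of the Noise Intensity

In an example, [SLGT26, Section 7.1] observes that stronger noise shortens the optimal horizon. The following gives conditions under which this monotonicity always holds.

**Corollary 6.1.** *Consider an isotropic system in setting (DS) with $\operatorname{tr}A\ge0$ and $\varpi>0$. If one endpoint is log-concave, the optimal final time is a nonincreasing function of $\kappa$.*

### 6.2. Finite Horizons versus the Asymptotic Gateway

Now let
$$
A=-\omega I_n,\quad\omega>0,\quad G=I_n,\quad Q=0,\quad\varpi=0,\quad D=\kappa I_n. \tag{6.1}
$$
The Asymptotic Gateway of [SLGT26] then consists of the stationary covariance $\Sigma_{\rm s}=\frac{\kappa}{2\omega}I_n$.

**Corollary 6.2.** *Assume (6.1) and (DS). Let $\mu,\nu$ be centered, with covariances $\Sigma_0,\Sigma_{\rm f}$, and let one of them be a nondegenerate Gaussian. Then $V(\infty):=\lim_{T\to\infty}V(T)$ exists and is finite. If*
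$$
\operatorname{tr}\big((\Sigma_0-\Sigma_{\rm s})(\Sigma_{\rm f}-\Sigma_{\rm s})\big)>0, \tag{6.2}
$$
*then $V$ attains its minimum at a finite time, and the minimum is less than $V(\infty)$. Otherwise $V$ is nonincreasing.*

A finite horizon is thus strictly better exactly when the two covariances form an acute angle at the gateway. Higher moments of the non-Gaussian endpoint play no role. Both corollaries are proved in Appendix C.

## 7. Examples

### 7.1. Noise Can Delay the Optimal Time

Take (6.1) with $\omega=1$ and Gaussian endpoints $\Sigma_0=2I_n$, $\Sigma_{\rm f}=I_n/4$. Condition (6.2) holds exactly when $\kappa<1/2$ or $\kappa>4$. For $\kappa\in[1/2,4]$, the value is nonincreasing, and hence strictly decreasing by Theorem 4.1(b).

Add a time penalty $\varpi\downarrow0$. The optimal time stays bounded for $\kappa=1/4$ and diverges for $\kappa=1$. So the trace condition cannot be dropped from Corollary 6.1.

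### 7.2. Translated Endpoints

Take (6.1) with Gaussian endpoints satisfying (6.2), and translate them by $\bar x$ and $-\bar x$. By (3.4), this adds $(z-\omega+\beta)\|\bar x\|^2$ to $V(T)-V(\infty)$.

For small $\bar x\ne0$, some $T_1$ still has $V(T_1)<V(\infty)$. Before translation, $V(T)-V(\infty)=O(\beta^2)$ as $T\to\infty$, by (C.1). After translation, $V(T)>V(\infty)$ for all large $T$. Hence $V$ has an interior maximum on $[T_1,\infty)$, which is a spurious zero. Neither the centering in Theorem 5.1(a) nor the trace condition in Theorem 5.1(b) can be dropped.

### 7.3. Two Gaussian Mixtures

**Proposition 7.1.** *Consider the scalar system $dx=u\,dt+dw$ with $Q=0$ and $R=1$. For every $k$, there are finite Gaussian mixtures $\mu,\nu$ and times $T_1<\dots<T_{2k+1}$ such that, for all sufficiently small $\varpi\ge0$,*
$$
V(T_i)<V(T_j)\quad\text{whenever $i$ is even and $j$ is odd}. \tag{7.1}
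$$
*In particular, $V$ has at least $k$ local minimizers and at least $k-1$ spurious Hamiltonian-zeros.*

The proof is in Appendix C.

## 8. Conclusion

In covariance steering, the transversality condition certifies global optimality for all data exactly when $\mathcal H^2$ is scalar. For those systems with matched noise, the certificate survives when one endpoint is replaced by a general law, but not when both are. We do not know whether Theorem 5.1 extends to unmatched noise, since its proof uses the entropic form of the cost.

## Appendix A

**Proof of Proposition 3.1.** We have
$$
\mathcal H^2=\begin{bmatrix}A^2+GQ&GA^\top-AG\\A^\top Q-QA&(A^2+GQ)^\top\end{bmatrix}. \tag{A.1}
$$
If this matrix is scalar, then $AG=GA^\top$. The range of $G$, which is the range of $B$, is then $A$-invariant, and controllability gives $G\succ0$.

Passing to the state $G^{-1/2}x$ conjugates $\mathcal H$ and makes $G=I_n$ and $A=A^\top$. Since $A^2+Q\succeq0$, the scalar is nonnegative. Conversely, under (3.1) the normalized $Q=\omega^2I_n-A^2$ commutes with $A$, so (A.1) is scalar.

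In normalized coordinates, the least value of $u^\top Ru$ for a given $Bu$ is $\|Bu\|^2$. We may therefore take $B=R=I_n$. Put $N=A+\omega I_n$, which is positive semidefinite because $A^2\preceq\omega^2I_n$. The substitution $v=u+Nx$ preserves admissibility and gives
$$
Ax+u=-\omega x+v,\qquad x^\top Qx+\|u\|^2=\|v\|^2-2x^\top N(Ax+u).
$$
By Itô's formula,
$$
\mathbb E\int_0^T2x^\top N(Ax+u)\,dt=\mathbb E_\nu[y^\top Ny]-\mathbb E_\mu[x^\top Nx]-T\operatorname{tr}(ND).
$$
This proves (3.2). ∎

Below we write $\sigma_s:=\int_0^se^{-2\omega t}dt$, so that $\sigma_T=1/(z+\omega)$.

**Proof of Proposition 3.2.** In normalized coordinates $D=\kappa I_n$. The uncontrolled reduced system has transition law $p_T(x,\cdot)=\mathcal N(e^{-\omega T}x,\kappa\sigma_TI_n)$. The classical equivalence between minimum-energy steering and the static Schrödinger problem [Léo12, Léo14] states that
$$
V_0(T)=\kappa\min_\gamma\mathrm{KL}\big(\gamma\,\|\,\mu(dx)\,p_T(x,y)\,dy\big), \tag{A.2}
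$$
with the minimum over couplings of $\mu$ and $\nu$. The relative entropy here equals $\mathcal I(\gamma)-\mathbb E_\gamma\log p_T$ minus the differential entropy of $\nu$. By (3.3),
$$
-\log p_T(x,y)=\frac n2\log\frac{2\pi\kappa}{z+\omega}+\frac{(z-\omega)\|x\|^2+(z+\omega)\|y\|^2-2\beta x^\top y}{2\kappa}.
$$
This gives (3.4). Formula (3.5) follows from $\log(z+\omega)=\log\beta+\omega T$.

The set of couplings is $\mathcal W_2$-compact. On it, $\mathbb E_\gamma[x^\top y]$ is continuous, while $\mathcal I$ is lower semicontinuous and strictly convex where finite. The maximizer $\gamma_\beta$ defining $\mathcal F$ is therefore unique and continuous in $\beta$. The envelope theorem gives $\mathcal F\in C^1$ with $\mathcal F'(\beta)=\mathbb E_{\gamma_\beta}[x^\top y]$. ∎

The next lemma is the usual completion of squares, in dual form.

**Lemma A.1.** *In setting (CS), fix $T$. On the open set of $\Lambda\in\mathbb S^n$ for which (2.2) with $\Pi(T)=\Lambda$ has a solution on $[0,T]$, let*
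$$
d(\Lambda):=\operatorname{tr}(\Pi(0)\Sigma_0)-\operatorname{tr}(\Lambda\Sigma_{\rm f})+\int_0^T\operatorname{tr}(\Pi D)\,dt.
$$
*If $\Lambda$ is a critical point of $d$, then $2V(T)=\varpi T+d(\Lambda)$.*

*Proof.* By Itô's formula, twice the cost of any feasible control equals
$$
\varpi T+d(\Lambda)+\mathbb E\int_0^T\big\|R^{1/2}(u+R^{-1}B^\top\Pi x)\big\|^2dt.
$$
Let $\Psi_t$ be the transition matrix of $A-G\Pi$ from time $t$ to time $T$. Linearizing (2.2) gives $\delta\Pi(t)=\Psi_t^\top\,\delta\Lambda\,\Psi_t$. Hence
$$
\nabla d(\Lambda)=\Psi_0\Sigma_0\Psi_0^\top+\int_0^T\Psi_tD\Psi_t^\top dt-\Sigma_{\rm f}.
$$
This vanishes exactly when the feedback $u=-R^{-1}B^\top\Pi x$ is feasible. ∎

**Proof of Theorem 4.1.** Step 1 treats isotropic systems, and Steps 2–4 treat all others.

**Step 1** (Convexity). For the reduced system of Proposition 3.1, the solution of (2.2) is
$$
\Pi(T-s)=e^{-2\omega s}\Lambda(I_n+\sigma_s\Lambda)^{-1}.
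$$
It exists on $[0,T]$ whenever $X:=I_n+\sigma_T\Lambda\succ0$, and then
$$
\Lambda=(z+\omega)(X-I_n),\qquad\Pi(0)=(z-\omega)(I_n-X^{-1}),\qquad\int_0^T\Pi\,dt=\log X.
$$
So $d(\Lambda)$ is the expression in braces in (4.1).

That expression tends to $-\infty$ as $X$ becomes singular or unbounded. Its Hessian in $X$ is negative definite, because the matrix logarithm is operator concave and $\operatorname{tr}(\Sigma_0X^{-1})$ has positive-definite Hessian. It therefore has a unique maximizer, which is real-analytic in $z$ by the implicit function theorem. Lemma A.1 now proves (4.1).

As a maximum of affine functions, $V_0$ is convex in $z$. By (3.2) and (3.3), so is $V$, which gives (c). Two distinct zeros would make $V$ constant on an interval, and hence everywhere by analyticity. This contradicts (2.3), so (b) holds.

**Step 2** (Large covariances). Return to a general system, and let $\Phi_{ij}$ denote the blocks of $e^{T\mathcal H}$. Under Assumption 2.1, $\Phi_{12}$ is invertible for $T>0$ [CGP18]. For the noiseless system, the least value of $\int_0^T(x^\top Qx+u^\top Ru)\,dt$ between states $\xi$ and $\eta$ is
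$$
\xi^\top P_T\xi-2\xi^\top K_T\eta+\eta^\top S_T\eta,
$$
where
$$
K_T=-\Phi_{12}^{-1},\qquad P_T=K_T\Phi_{11},\qquad S_T=\Phi_{22}K_T,\qquad K_T^\top=\Phi_{21}+\Phi_{22}P_T.
$$
Differentiating $\Phi_{11}+\Phi_{12}P_T=0$ in $T$ gives
$$
\dot P_T=-K_TGK_T^\top. \tag{A.3}
$$

Let $V_\lambda$ be the value for the data $(\lambda\Sigma_0,\lambda\Sigma_{\rm f},\lambda\varpi_0)$, with $D$ fixed. We claim that for each $T$,
$$
\lim_{\lambda\to\infty}\frac{2V_\lambda(T)}{\lambda}=\bar V(T):=\varpi_0T+\operatorname{tr}(P_T\Sigma_0)+\operatorname{tr}(S_T\Sigma_{\rm f})-2\big\|\Sigma_0^{1/2}K_T\Sigma_{\rm f}^{1/2}\big\|_*. \tag{A.4}
$$

A trajectory leaving the origin may first rest there at no cost, so $S_s\succeq S_T$ for $0<s\le T$. Thus, if $Y:=\Lambda+S_T\succ0$, the Riccati solution exists on $[0,T]$ and is given by $\Pi(T-s)=P_s-K_s(\Lambda+S_s)^{-1}K_s^\top$. Consequently
$$
\frac{d(\Lambda)}\lambda=\operatorname{tr}(P_T\Sigma_0)+\operatorname{tr}(S_T\Sigma_{\rm f})-\operatorname{tr}(Y^{-1}K_T^\top\Sigma_0K_T)-\operatorname{tr}(Y\Sigma_{\rm f})+\frac1\lambda\int_0^T\operatorname{tr}(\Pi D)\,dt.
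$$
Without its last term, this function is strictly concave in $Y\succ0$. Its maximizer $Y_0$ solves $Y_0\Sigma_{\rm f}Y_0=K_T^\top\Sigma_0K_T$, and its maximum is $\bar V(T)-\varpi_0T$. The last term tends to zero uniformly near $Y_0$. For large $\lambda$, the full function therefore has local maximizers converging to $Y_0$, and Lemma A.1 gives (A.4).

**Step 3** (Consequence of non-isotropy). Suppose $K_T^\top\xi$ and $\dot K_T^\top\xi$ are linearly dependent for all $\xi$ and $T$. Then every nonzero vector is an eigenvector of $K_T^{-\top}\dot K_T^\top$, so $\dot K_T$ is a scalar multiple of $K_T$. All the matrices $\Phi_{12}(T)$ are then multiples of one invertible matrix. The same holds for their derivatives $(\mathcal H^j)_{12}$ at $T=0$.

- For $j=1$ the derivative is $-G\ne0$. So $G$ is invertible, and all the derivatives are multiples of $G$.
- For $j=2$ it is $GA^\top-AG$. This is skew-symmetric, so it vanishes.
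- For $j=3$ it is then $-(A^2+GQ)G$. So $A^2+GQ$ is scalar.

As in the proof of Proposition 3.1, the scalar is nonnegative, so (3.1) holds.

For a non-isotropic system there are therefore $T_0$ and $\xi$ such that $K_{T_0}^\top\xi$ and $\dot K_{T_0}^\top\xi$ are independent. This condition is open in $\xi$, so by (A.3) we may also require $\xi^\top\dot P_{T_0}\xi<0$. Choose $\eta$ with
$$
\xi^\top K_{T_0}\eta=0,\qquad\xi^\top\dot K_{T_0}\eta\ne0.
$$
Scale $\eta$ down until $\|\eta\|<\|\xi\|$ and $\varpi_0:=-\xi^\top\dot P_{T_0}\xi-\eta^\top\dot S_{T_0}\eta>0$.

**Step 4** (A spurious minimum). For $\Sigma_0=\xi\xi^\top$ and $\Sigma_{\rm f}=\eta\eta^\top$, the formula for $\bar V$ reads
$$
\bar V(T)=\big[\varpi_0T+\xi^\top P_T\xi+\eta^\top S_T\eta\big]-2|\xi^\top K_T\eta|.
$$
At $T_0$ the bracket has zero derivative and $\xi^\top K_T\eta$ has a simple zero. So there are $T_1<T_0<T_2$ with $\bar V(T_0)>\max\{\bar V(T_1),\bar V(T_2)\}$. This inequality persists when a small multiple of $I_n$ is added to both covariances. By (A.4), it then holds for $V=V_\lambda$ with $\lambda$ large.

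By (2.3), $V$ attains its minimum over $(0,T_0]$ at some $T_-<T_0$, and its minimum over $[T_0,\infty)$ at some $T_+>T_0$. It also has an interior maximum on $[T_1,T_2]$. These are three distinct Hamiltonian-zeros.

If $V(T_-)\ne V(T_+)$, one local minimizer is not global. Otherwise, increase $\varpi$ by a small $\delta>0$. The left minimum rises by at most $\delta T_-/2$ and the right one by at least $\delta T_0/2$, which breaks the tie. ∎

## Appendix B

**Lemma B.1.** *For fixed $\beta$, the value $\mathcal F(\beta)$ is $\mathcal W_2$-continuous in $(\mu,\nu)$.*

*Proof.* Let $(x,y)$ be optimal for $(\mu,\nu)$. Given $(\tilde\mu,\tilde\nu)$, form a Markov chain $\tilde x-x-y-\tilde y$ whose outer links are $\mathcal W_2$-optimal. By data processing, $(\tilde x,\tilde y)$ has no more mutual information than $(x,y)$. Moreover,
$$
\big|\mathbb E[\tilde x^\top\tilde y-x^\top y]\big|\le\mathcal W_2(\mu,\tilde\mu)\|\tilde y\|_{L^2}+\mathcal W_2(\nu,\tilde\nu)\|x\|_{L^2}.
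$$
Exchanging the two pairs of laws completes the proof. ∎

The next lemma is a form of the dimensional Brascamp–Lieb inequality [Har08, Ngu14, BGG18]. We include the standard proof.

**Lemma B.2.** *Let $U$ be smooth, with Hessian bounded and uniformly positive definite, and let $f$ be smooth with bounded gradient. Under the law proportional to $e^{-U}$, for every $\theta\in\mathbb R$,*
$$
\operatorname{Var}(f-\theta U)\le n\theta^2+\mathbb E\big[\nabla f^\top(\nabla^2U)^{-1}\nabla f\big].
$$

*Proof.* Denote the right-hand side by $C$, and let $\mathcal L\chi=\Delta\chi-\nabla U^\top\nabla\chi$. For $\chi\in C_c^\infty$, integration by parts gives
$$
\mathbb E[(f-\theta U)\mathcal L\chi]=\mathbb E[\theta\Delta\chi-\nabla f^\top\nabla\chi],\qquad
\mathbb E(\mathcal L\chi)^2=\mathbb E\big[\|\nabla^2\chi\|_{\rm F}^2+\nabla\chi^\top\nabla^2U\,\nabla\chi\big].
$$
Since $|\Delta\chi|\le\sqrt n\,\|\nabla^2\chi\|_{\rm F}$, Cauchy–Schwarz yields $\mathbb E[(f-\theta U)\mathcal L\chi]\le\sqrt C\,\|\mathcal L\chi\|_{L^2}$. The functions $\mathcal L\chi$ are dense among the mean-zero functions in $L^2$ [CFM04], and the claim follows. ∎

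**Proof of Theorem 5.2.** The value $\mathcal F$ is symmetric in the two laws, so let $\mu$ be the Gaussian or log-concave one.

**Step 1** (Regularization). Concavity passes to pointwise limits. By Lemma B.1, we may assume that $\nu=\sum_jq_j\delta_{y_j}$ is finitely supported, with all $q_j>0$.

We may also assume that $\mu=e^{-W}dx$, where $W$ is smooth with bounded, uniformly positive-definite Hessian. In case (a) this already holds. In case (b), use the laws proportional to $e^{-\|x\|^2/(2k)}\big(\mu*\mathcal N(0,I_n/k)\big)$. They converge to $\mu$ in $\mathcal W_2$. Convolution preserves log-concavity, so their potentials have Hessians between $k^{-1}I_n$ and $(k+k^{-1})I_n$.

**Step 2** (The second derivative as a residual). For a vector $g=(g_j)$, set
$$
\phi(x)=\log\sum_jq_je^{\beta x^\top y_j-g_j},\qquad F(\beta,g)=\sum_jq_jg_j+\int\phi\,d\mu.
$$
Let $\gamma$ be the probability law $\gamma(dx,\{y_j\})=q_je^{\beta x^\top y_j-g_j-\phi(x)}\mu(dx)$.

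The function $F$ is smooth. Its second derivative in a direction $(s,h)$ is $\mathbb E_\gamma\operatorname{Var}(s\,x^\top y-h(y)\mid x)$, where $h(y_j)=h_j$. In particular, its Hessian in $g$ is positive definite modulo constant vectors. It is also coercive modulo constant vectors, since $F\ge\sum_jq_jg_j-\min_jg_j-C_\beta$ for some constant $C_\beta$. Thus $F(\beta,\cdot)$ has a minimizer that depends smoothly on $\beta$.

Fix that minimizer. Stationarity says that $\gamma$ has second marginal $\nu$. For every coupling $\tilde\gamma$,
$$
\beta\,\mathbb E_{\tilde\gamma}[x^\top y]-\mathcal I(\tilde\gamma)=F(\beta,g)-\mathrm{KL}(\tilde\gamma\|\gamma).
$$
Hence $\mathcal F(\beta)=\min_gF(\beta,g)$, and $\mathcal F''$ is the Schur complement of the $g$-block in the Hessian of $F$. Taking all expectations under $\gamma$, we obtain
$$
b=\beta\,\mathbb E[x^\top y],\qquad c=\min_h\mathbb E\operatorname{Var}\big(\beta x^\top y-h(y)\mid x\big)=\min_{h,\ \alpha\in L^2(\mu)}\mathbb E\big(\beta x^\top y-\alpha(x)-h(y)\big)^2.
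$$
Minimizing over $h$ first shows that
$$
c\le\mathbb E\operatorname{Var}\big(\beta x^\top y-\alpha(x)\mid y\big)\qquad\text{for every }\alpha\in L^2(\mu). \tag{B.1}
$$

**Step 3** (Conditioning on the irregular endpoint). Differentiating $\phi$ gives
$$
\nabla\phi=\beta\,\mathbb E[y\mid x],\qquad\nabla^2\phi=\beta^2\operatorname{Cov}(y\mid x), \tag{B.2}
$$
and both are bounded. Given $y$, the law of $x$ is proportional to $e^{-U_y}$, where $U_y=W+\phi-\beta x^\top y$. The Hessian $\nabla^2U_y=\nabla^2W+\nabla^2\phi$ does not depend on $y$.

Choose $\alpha=\phi+\theta W$ in (B.1). Then
$$
\beta x^\top y-\alpha=f_y-\theta U_y,\qquad f_y:=(1-\theta)(\beta x^\top y-\phi).
$$
By (B.2), $\mathbb E[\nabla f_y\nabla f_y^\top\mid x]=(1-\theta)^2\nabla^2\phi$. Apply Lemma B.2 for each $y$ and average to get
$$
c\le n\theta^2+(1-\theta)^2r,\qquad r:=\mathbb E\operatorname{tr}\big((\nabla^2W+\nabla^2\phi)^{-1}\nabla^2\phi\big).
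$$
The choice $\theta=r/(n+r)$ gives
$$
c\le\frac{nr}{n+r}. \tag{B.3}
$$
Since $\nabla^2W\succeq0$, we have $r\le n$. Thus $c\le n/2$, which proves (b).

**Step 4** (The Gaussian refinement). Let $\mu=\mathcal N(0,\Sigma)$, and let $\lambda_i(x)\ge0$ be the eigenvalues of $\Sigma^{1/2}\nabla^2\phi(x)\Sigma^{1/2}$. By (B.2) and Gaussian integration by parts,
$$
b=\mathbb E[x^\top\nabla\phi]=\mathbb E\operatorname{tr}(\Sigma\nabla^2\phi)=\mathbb E\sum_i\lambda_i.
$$
Jensen's inequality then gives
$$
r=\mathbb E\sum_i\frac{\lambda_i}{1+\lambda_i}\le\frac{nb}{n+b}.
$$
Together with (B.3), this yields $c\le nb/(n+2b)$.

With $\beta=\sqrt{z^2-\omega^2}$, the second derivative of the function in (a) is
$$
\beta^{-4}\Big[cz^2-b\omega^2-\tfrac n2(z-\omega)^2\Big].
$$
This is nonpositive, because
$$
b\omega^2+\tfrac n2(z-\omega)^2\ge\min_{t\in\mathbb R}\Big\{bt^2+\tfrac n2(z-t)^2\Big\}=\frac{nb}{n+2b}\,z^2.\qquad∎
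$$

**Proof of Theorem 5.1.** The hypotheses are invariant under the normalization of Proposition 3.1.

For (a), apply Theorem 5.2(a) with $(z/\kappa,\omega/\kappa)$ in place of $(z,\omega)$. The bracket in (3.4) is then concave in $z$. Since $T$ is strictly convex in $z$ and $\varpi_*\ge\varpi$, the value $V$ is convex in $z$, and strictly so if $\varpi>0$.

For (b), the bracket in (3.5) is concave in $\beta$, while $T$ and $z=\sqrt{\beta^2+\omega^2}$ are convex in $\beta$. If $\omega>0$, the term $M_2z$ is strictly convex. If $\omega=0$, then $A=0$, and the first term is strictly convex when $\varpi>0$.

Critical points of a convex function are global minimizers. For $\varpi>0$, a minimizer exists by (2.3) and is unique by strict convexity. ∎

## Appendix C

**Proof of Corollary 6.1.** The function $\psi(s)=\mathcal F(s)+\frac n2\log s$ is concave and does not depend on $\kappa$. By (3.3) and (3.5),
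$$
\frac{\partial V}{\partial\beta}=-\frac{\varpi+\kappa\operatorname{tr}A}{2\beta z}+\frac{M_2\beta}{2z}-\psi'(\beta/\kappa).
$$
This is strictly increasing in $\beta$ and nonincreasing in $\kappa$. Its zero is therefore nondecreasing in $\kappa$, and $T$ decreases with $\beta$. ∎

**Proof of Corollary 6.2.** We first show that
$$
\mathcal F(s)=\tfrac12s^2\operatorname{tr}(\Sigma_0\Sigma_{\rm f})+o(s^2)\qquad(s\to0^+). \tag{C.1}
$$
By symmetry, let $\mu$ be Gaussian. The Gibbs variational inequality, applied conditionally on $y$, gives
$$
\mathcal F(s)\le\mathbb E_\nu\log\int e^{sx^\top y}\mu(dx)=\tfrac12s^2\operatorname{tr}(\Sigma_0\Sigma_{\rm f}).
$$
For the lower bound, test the coupling $(1+s\,f(x)^\top g(y))\,\mu\otimes\nu$, where $f$ and $g$ are bounded and centered. This gives
$$
\liminf_{s\to0^+}\frac{\mathcal F(s)}{s^2}\ge\mathbb E_{\mu\otimes\nu}\Big[(f^\top g)(x^\top y)-\tfrac12(f^\top g)^2\Big].
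$$
Letting $f\to x$ and $g\to y$ in $L^2$ proves (C.1).

Under (6.1) we have $\varpi_*=0$. By (3.4), (C.1) and $\beta^2=z^2-\omega^2$, the convex function $z\mapsto V$ extends continuously to $z=\omega$, which corresponds to $T=\infty$. Its right derivative there is
$$
\tfrac12\operatorname{tr}(\Sigma_0+\Sigma_{\rm f})-\frac\omega\kappa\operatorname{tr}(\Sigma_0\Sigma_{\rm f})-\frac{\kappa n}{4\omega}=-\frac\omega\kappa\operatorname{tr}\big((\Sigma_0-\Sigma_{\rm s})(\Sigma_{\rm f}-\Sigma_{\rm s})\big).
$$
If this derivative is negative, $V$ takes values below $V(\infty)$, and it attains its minimum by (2.3). Otherwise, convexity makes $V$ nondecreasing in $z$, and so nonincreasing in $T$. ∎

**Proof of Proposition 7.1.** The inequalities (7.1) are strict, so it suffices to treat $\varpi=0$.

**Step 1** (An oscillating model). Let $J=2k+1$. For $1\le j\le J$, put $\ell_j=J+1-j$, $s_j=(-1)^j$ and $\rho_j(T)=e^{-\ell_j^2T/2}$. For positive $a_j$, define
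$$
q(T)=\sum_{j=1}^Ja_j^2\Big(\frac1{1+s_j\rho_j(T)}-1\Big).
$$
The $j$th term has sign $-s_j$ and decays more slowly than all earlier terms. Choose $a_j$ and $T_j$ inductively. First take $a_j$ small enough to preserve the signs at $T_1,\dots,T_{j-1}$. Then take $T_j>T_{j-1}$ large enough for the $j$th term to dominate the earlier ones. We obtain $q(T_j)>0$ for odd $j$ and $q(T_j)<0$ for even $j$.

**Step 2** (Realization on a long interval). Let $\lambda$ be the uniform law on $[0,L]$, where $L$ is a positive integer multiple of $\pi$. For small $\delta>0$, set
$$
f=\sum_ja_j\cos\ell_jx,\qquad g=\sum_js_ja_j\cos\ell_jx,\qquad\mu=(1+\delta f)\lambda,\qquad\nu=(1+\delta g)\lambda.
$$
Fix $T\in\{T_1,\dots,T_J\}$. Let $p$ be the Brownian kernel at time $T$, let $\bar p\ge p$ be the kernel of Brownian motion reflected in $[0,L]$, and put $\mathcal R=\lambda(dx)\,\bar p(x,y)\,dy$. By (A.2),
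$$
V(T)+\mathrm{KL}(\mu\|\lambda)=\min_\gamma\big\{\mathrm{KL}(\gamma\|\mathcal R)+\mathbb E_\gamma\log(\bar p/p)\big\}. \tag{C.2}
$$

The functions $\cos\ell_jx$ are orthogonal eigenfunctions of the symmetric kernel $\bar p$, with eigenvalues $\rho_j$. Therefore
$$
h(x,y):=\sum_j\frac{a_j(\cos\ell_jx+s_j\cos\ell_jy)}{1+s_j\rho_j}
$$
satisfies
$$
\mathbb E_{\mathcal R}[h\mid x]=f(x),\qquad\mathbb E_{\mathcal R}[h\mid y]=g(y),\qquad\mathbb E_{\mathcal R}h^2=q(T)+\sum_ja_j^2.
$$
So $\gamma_0=(1+\delta h)\mathcal R$ couples $\mu$ and $\nu$, and $\mathrm{KL}(\gamma_0\|\mathcal R)=\frac12\delta^2\mathbb E_{\mathcal R}h^2+O(\delta^3)$.

Since $h$ is a function of $x$ plus a function of $y$, every coupling $\gamma$ has $\mathbb E_\gamma h=\delta\,\mathbb E_{\mathcal R}h^2$. Hence
$$
\mathrm{KL}(\gamma\|\mathcal R)\ge\delta\,\mathbb E_\gamma h-\log\mathbb E_{\mathcal R}e^{\delta h}=\tfrac12\delta^2\mathbb E_{\mathcal R}h^2+O(\delta^3).
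$$
Both remainders are uniform in $L$, because $h$ is bounded uniformly in $L$.

It remains to bound the nonnegative last term of (C.2) for $\gamma_0$. The kernel $\bar p(x,y)$ is the sum of $p(x,y')$ over the images $y'\in\pm y+2L\mathbb Z$. No image is closer to $x$ than $y$ is. The images lie on four one-sided progressions of step $2L\ge2\pi$ leading away from $x$. Thus $\bar p\le Cp$ with $C=4\sum_{i\ge0}e^{-2\pi^2i^2/T}$. Using $\gamma_0\le2\mathcal R$ and $\log t\le t-1$,
$$
\mathbb E_{\gamma_0}\log\frac{\bar p}p\le\frac{2C}L\int_0^L\!\!\int_0^L(\bar p-p)\,dy\,dx=\frac{2C}L\int_0^L\mathbb P\big(x+w(T)\notin[0,L]\big)dx\le\frac{2C\sqrt T}L.
$$
At the times $T_1,\dots,T_J$ we conclude that
$$
V(T)=\mathrm{const}+\tfrac12\delta^2q(T)+O(\delta^3)+O(1/L).
$$
Taking $\delta$ small and then $L$ large proves (7.1) for these two laws.

**Step 3** (Passage to mixtures). By (3.4), the differences $V(T_i)-V(T_j)$ depend on the endpoints only through $M_2$ and $\mathcal F$. They are therefore $\mathcal W_2$-continuous, by Lemma B.1. Finite mixtures of nondegenerate Gaussians are dense in $\mathcal P_2$, so (7.1) holds for two distinct such mixtures.

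Finally, (7.1) gives an interior minimum between consecutive odd-indexed times, and a non-optimal interior maximum between consecutive even-indexed times. ∎
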